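# Sharp Dimension-dependent Tracking Error Bounds for Networked Online Learning-based Control under Computational Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online learning allows a controller to compensate unknown dynamics, but every prediction is outdated by the time it has been computed. For networked Gaussian process-based control with Lipschitz stationary kernels, the known tracking error bound grows with the square root of the computational delay $\Delta$. In this paper, the exact worst-case order is determined. Over all such kernels, the square root cannot be improved. For isotropic kernels, the order depends on the state dimension: it is $\Delta^{1/2}$, $\Delta^{3/4}$, $\Delta\sqrt{\log(1/\Delta)}$ and $\Delta$ in dimensions one, two, three and at least four. The upper bounds cover exponentially stabilized nonlinear systems and references with bounded acceleration. The lower bounds hold for every control trigger and every learner that predicts zero from zero labels, even though all its predictions are exact. Finally, randomized data collection is shown to give a linear bound for feedback-linearized systems with any Lipschitz stationary kernel.

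## I. Introduction

Gaussian process (GP) regression is attractive for the control of uncertain systems because its prediction error can be bounded. Its computation time, however, is often not negligible. The learner is blocked while it computes, and the controller meanwhile uses a prediction made for an earlier state.

Dai et al. [1] analyze this situation in a networked architecture. They assume that the unknown dynamics lie in the reproducing kernel Hilbert space (RKHS) of a Lipschitz stationary kernel. For exponentially stabilizable systems, their time-triggered and event-triggered guarantees both have the form

$$e(t)\le C\Big(\mathrm e^{-\lambda t/2}e(0)+\eta+\varepsilon+\sqrt{2\bar\Delta+\varepsilon}\Big),\tag{1}$$

where $\eta$ bounds the prediction error, $\bar\Delta$ bounds the computation time and $\varepsilon$ is the transmission interval. Halving the delay term thus requires computation and communication to be four times faster. The worst-case treatment of the delay is named in [1] as a source of conservatism. In this paper, we determine how far this term can be improved.

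### A. Related Works

Event-triggered GP learning without delay is studied in [4]. Computational delay is added in [2], where the error bound is linear in $\bar\Delta$ for Lipschitz dynamics and continuous state feedback. A Lipschitz *kernel* only makes the dynamics Hölder continuous with exponent $1/2$, which causes the square root in [1] and in the multi-robot setting of [3]. This Hölder exponent is optimal in every dimension, already for the exponential kernel. Hence, (1) cannot be improved by a better pointwise estimate. None of [1]–[3] provides a lower bound.

Our tools come from other areas. Restrictions of Sobolev-type RKHSs to smooth submanifolds are characterized in [5], but here the kernel is an arbitrary isotropic one and the trajectory is only Lipschitz. The dimension dependence is that of the eigenfunction restriction estimates of Burq, Gérard and Tzvetkov [6]. We adapt their $TT^*$ argument, and our planar example is the analogue of their eigenfunctions concentrating on a geodesic.

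The logarithm in dimension three rests on an argument of Carbery and Hofmann, recorded by Montgomery-Smith [7]. Wang and Zhang [8] use it with lacunary curves for eigenfunctions, and we claim no novelty for this mechanism. Functions vanishing at all sample points are a classical device in numerical integration [9], and Section V borrows the idea of randomized Euler schemes [10].

### B. Contributions

For $0<H\le1/3$, define

$$r_1(H)=H^{1/2},\quad r_2(H)=H^{3/4},\quad r_3(H)=H\sqrt{\log(1/H)},\quad r_d(H)=H\ \ (d\ge4).\tag{2}$$

First, for isotropic kernels on $\mathbb R^n$, the square root in (1) is replaced by $r_n(2\bar\Delta+\varepsilon)$. The time-triggered controller of [1] is left unchanged, and one regularity assumption is added. Second, closed-loop examples show that the order $r_n$ is attained for every $n$, and that the square root is attained in every dimension without isotropy. No trigger design, data selection rule or look-ahead query avoids these examples. Third, we show that randomly timed measurements do avoid them.

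### C. Notation and Structure

The symbols $c,C$ denote positive constants that may change between lines. They depend only on the dimensions and on the constants and matrices in the assumptions. The unit vectors are $\iota_1,\dots,\iota_n$. For $M\ge2$, let $G_d(M)$ be $M$, $\sqrt M$, $\log M$ and $1$ for $d=1,2,3$ and $d\ge4$, so that $r_d(H)^2=H^2G_d(1/H)$. The mean of $\mathrm e^{\mathrm i\omega^Ty}$ over unit vectors $\omega\in\mathbb R^d$ is written as $\Omega_d(\|y\|)$.

Section II states the problems. Sections III and IV give the upper and lower bounds, Section V treats randomized data collection, and Section VI concludes.

## II. Problem Setting and Preliminaries

### A. System Description and Control Objective

Consider the system

$$\dot x=h(x,u)+f(x)\tag{3}$$

on a compact domain $\mathbb X\subset\mathbb R^n$, with known $h$ and unknown $f$. A law $\pi(t,x,\hat f)$ is used to track a reference $x_r$. Define

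$$\tilde x=x-x_r,\qquad e=\|\tilde x\|,\qquad \psi(t)=\|u(t)-\pi(t,x(t),f(x(t)))\|.$$

**Assumption 1.** The function $h$ is $L_h$-Lipschitz in $u$, and $\|h(x,0)\|\le\bar h$. The law $\pi$ is Lipschitz in its three arguments with constants $L_{\pi,t},L_{\pi,x},L_{\pi,f}$, and $\|\pi(t,x,0)\|\le\bar\pi$. Along (3), a continuously differentiable function $V(t,\tilde x)$ satisfies

$$\lambda_1e^2\le V\le\lambda_2e^2,\qquad\dot V\le-\lambda V+\lambda_\gamma\psi^2\tag{4}$$

with positive constants $\lambda_1,\lambda_2,\lambda,\lambda_\gamma$.

This is the exponentially stabilizable setting of [1]. The next assumption is not made there.

**Assumption 2.** The velocity $\dot x_r$ is bounded by $\bar v$ and is $L_r$-Lipschitz. For all $t\ge0$ and $x\in\mathbb X$,

$$\|h(x,\pi(t,x,f(x)))+f(x)-\dot x_r(t)\|\le L_e\|x-x_r(t)\|.$$

The inequality holds whenever the exact model yields linear error dynamics, as in feedback linearization and computed torque control. The reference may stop, reverse and intersect itself.

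**Assumption 3.** Each $f_i$ is the restriction to $\mathbb X$ of a function of norm at most $\Gamma$ in the RKHS of a stationary kernel $\kappa_i$ on $\mathbb R^n$. The kernel is $L_\kappa$-Lipschitz, and $\kappa_i(x,x)\le\sigma_f^2$.

The reproducing property gives $\|f\|\le\bar f=\sqrt n\,\Gamma\sigma_f$ and

$$\|f(x)-f(x')\|\le L_f\|x-x'\|^{1/2},\qquad L_f=\Gamma\sqrt{2nL_\kappa}.\tag{5}$$

We say that the kernels have *order* $d\ge2$ if $\kappa_i(x,x')=k_i(\|\Lambda_i(x-x')\|)$, where $\Lambda_i\in\mathbb R^{d\times n}$ is injective and $k_i(\|\cdot\|)$ is positive definite on $\mathbb R^d$. By convention, every kernel in Assumption 3 has order $1$.

**Remark 1.** An isotropic kernel on $\mathbb R^n$ has order $n$, also with automatic relevance determination. The Matérn and squared exponential kernels are positive definite in all dimensions, so they have an order $d\ge4$ for every $n$.

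### B. Networked Learning and Control Setting with Delay

Computations start at $t^{\rm f}_0=0$ and $t^{\rm f}_{p+1}=t^{\rm f}_p+\Delta(t^{\rm f}_p)$, where $\Delta(\cdot)\le\bar\Delta$. At $t^{\rm f}_p$, the learner receives $x(t^{\rm f}_p)$ and the label $y_p$, which is $f(x(t^{\rm f}_p))$ plus sub-Gaussian noise. It may update its model, and it returns a prediction $\mu_p$. The compensation and the input are

$$\hat f(t)=\mu_p\ \text{ on }[t^{\rm f}_{p+1},t^{\rm f}_{p+2}),\qquad u(t)=\pi\big(t^{\rm u}_k,x(t^{\rm u}_k),\hat f(t^{\rm u}_k)\big)\ \text{ on }[t^{\rm u}_k,t^{\rm u}_{k+1}),\tag{6}$$

where $0=t^{\rm u}_0<t^{\rm u}_1<\cdots$ are the transmission times. An initial guess $\hat f_{-1}$ is used before $t^{\rm f}_1$. Neither time sequence accumulates. Since $f$ need not be Lipschitz, solutions may be non-unique, and our results apply to each of them.

### C. Problem Formulation

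**Problem 1.** Bound the delay-induced tracking error in terms of $\bar\Delta$ and the order of the kernels, without assuming that $f$ is Lipschitz.

**Problem 2.** Decide whether this bound can be improved by a sharper analysis, more accurate predictions or different event triggers.

## III. Performance of Networked Learning-based Control

This section addresses Problem 1. Since (4) depends on $\psi^2$ only through its time integral, it suffices to bound the variation of $f$ on average along the trajectory.

### A. Condition on the Control and Learning Strategy

For $H>0$, let $\operatorname{osc}(t)=\max\{\|f(x(t))-f(x(s))\|:\max(0,t-H)\le s\le t\}$.

**Property 1.** For some $\zeta\ge0$ and $H\in(0,1/3]$, it holds that $\psi(t)\le\zeta+L_{\pi,f}\operatorname{osc}(t)$.

**Lemma 1.** *Let Assumptions 1 and 3 hold with $2\bar\Delta+\varepsilon\le1/3$. Suppose that $\|\hat f_{-1}-f(x(0))\|\le\eta$ and $\|\mu_p-f(x(t^{\rm f}_p))\|\le\eta$ for all $p$. Let the command $\pi(t,x(t),\hat f(t))$ be evaluated with period $\varepsilon$, and transmitted whenever it differs from the held input by at least $\vartheta\ge0$. Then Property 1 holds with*

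$$H=2\bar\Delta+\varepsilon,\qquad\zeta=\vartheta+L_{\pi,f}\eta+(L_{\pi,t}+L_{\pi,x}F)\varepsilon,$$

*where $F=\bar h+L_h(\bar\pi+L_{\pi,f}(\bar f+\eta))+\bar f$.*

*Proof:* See Appendix A.

The choice $\vartheta=0$ is the time-triggered control of [1]. The bound $\eta$ may come from time-triggered or event-triggered learning. Our upper bounds in this section are pathwise, so they inherit the confidence level of the GP error bound.

### B. Variation of RKHS Functions along a Curve

**Lemma 2.** *Let $d\ge2$, and let $\varphi$ have norm at most $\Gamma$ in the RKHS of a kernel $k(\|\cdot\|)$ on $\mathbb R^d$ with $k(0)-k(r)\le Lr$. Let $z:[-1,2]\to\mathbb R^d$ be Lipschitz with $\|\dot z-w\|\le\theta\le1/4$ almost everywhere, where $w$ is $1/8$-Lipschitz and $\|w(0)\|=1$. Then, for all $M\ge2$,*

$$\int_0^1\max_{0\le s\le1/M}|\varphi(z(t))-\varphi(z(t-s))|^2dt\le C_d\,\Gamma^2L\,\frac{G_d(M)}{M^2}\,(1+\theta\log M),$$

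*where $C_d$ depends only on $d$.*

*Proof:* See Appendix B.

The pointwise estimate (5) would only give the order $1/M$. The gain arises because an isotropic kernel spreads each frequency over all directions, so an oscillation cannot keep its maximal amplitude along a whole curve.

### C. Tracking Error Bound

In closed loop, the regularity $\theta$ of the trajectory depends on the tracking error itself, and Lemma 2 does not apply where the reference stops. Both effects can be absorbed, as shown next.

**Theorem 1.** *Let Assumptions 1–3 hold with kernels of order $d$. If a solution stays in $\mathbb X$ and satisfies Property 1 on $[0,T]$, then*

$$e(t)\le C\big(\mathrm e^{-\lambda t/2}e(0)+\zeta+r_d(H)\big),\qquad t\in[0,T],$$

*where $C$ is independent of $T$, $H$, $\zeta$ and $e(0)$.*

*Proof:* See Appendix C.

**Corollary 1.** *Under the assumptions of Lemma 1 and Theorem 1, with $\varepsilon\le\bar\Delta\le1/9$,*

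$$e(t)\le C\big(\mathrm e^{-\lambda t/2}e(0)+\eta+\vartheta+r_d(\bar\Delta)\big).$$

*Proof:* Apply Theorem 1 with $H=3\bar\Delta$, using $\varepsilon\le r_d(\bar\Delta)$ and $r_d(3\bar\Delta)\le3r_d(\bar\Delta)$. ∎

To keep the delay term below $\bar e$, the bound (1) requires $\bar\Delta$ and $\varepsilon$ of order $\bar e^2$. For $d\ge4$, the order $\bar e$ suffices. This covers the exponential kernel, whose RKHS contains non-Lipschitz functions to which [2] does not apply.

## IV. Limits of Event-triggered Control and Online Learning

This section addresses Problem 2. We construct dynamics that vanish at every state seen by the learner but have a large mean between these states.

### A. Benchmark System and Admissible Learners

On $\mathbb X=[-2,2]^n$, let

$$h(x,u)=g(x)+u,\qquad\pi(t,x,\hat f)=\dot x_r(t)-g(x)-(x-x_r(t))-\hat f,\tag{7}$$

where the known drift $g$ is $1$-Lipschitz and bounded by $1$. It is zero unless $n=3$. We have $\dot{\tilde x}=-\tilde x+u-\pi(t,x,f(x))$, so $V=e^2$ satisfies $\dot V\le-V+\psi^2$. References are specified on $[0,1]$ and then brought to rest with bounded acceleration. Assumptions 1 and 2 therefore hold with fixed constants.

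A learner is called *label-driven* if it returns zero as long as all received labels are zero. This includes GP regression with zero prior mean, for any hyperparameters, learning trigger, deletion rule and query point. It also includes the local, distributed and sparse variants.

### B. Dynamics Invisible to the Learner

For $n\ge4$, we use the exponential kernel $k(r)=\mathrm e^{-r}$. For $n\in\{2,3\}$, we use

$$k(r)=1+\mathrm e^{-r}+\sum_{j\ge1}2^{-j}\,\Omega_n(2\pi2^jr).\tag{8}$$

**Lemma 3.** *Let $n\ge2$. The kernel above is nonnegative and Lipschitz. Let $\Delta=2^{-j}$ be sufficiently small and $R=2\pi/\Delta$. There are a smooth $\gamma:\mathbb R\to\mathbb R$ with $|\gamma|,|\dot\gamma|,|\ddot\gamma|\le1$ and a $C$-Lipschitz $U:\mathbb R^n\to\mathbb C$ with $|U|\le C\Delta^{2/3}$, such that*

$$f_2(x)=\operatorname{Re}\big[(1-\mathrm e^{\mathrm iRx_1})\,U(x)\big]\tag{9}$$

*has RKHS norm at most $C$ on $\mathbb X$ and*

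$$\int_0^1f_2\big(t\iota_1+\gamma(t)\iota_2\big)\,dt\ge c\,r_n(\Delta).\tag{10}$$

*Moreover, $\gamma=0$ unless $n=3$.*

*Proof:* See Appendix D.

The function (9) vanishes on the entire hyperplanes $x_1\in\Delta\mathbb Z$. It thus remains invisible when it pushes the state away from the reference.

### C. Lower Bound

**Theorem 2.** *For every $n\ge1$ and every sufficiently small $\Delta=2^{-j}$, there is an instance of (7) with a nonnegative isotropic kernel that satisfies Assumptions 1–3 with constants independent of $\Delta$ and has the following property.*

*Let $e(0)=0$ and $\hat f_{-1}=0$. Let the initial data set be empty, the labels be noise-free, and every computation take the time $\Delta$. Then, for every label-driven learner and every sequence of transmission times, $\mu_p=f(x(t^{\rm f}_p))=0$ whenever $t^{\rm f}_p\le1$, and*

$$\max_{0\le t\le1}e(t)\ge c\,r_n(\Delta).$$

*For $n\ge2$, the kernel does not depend on $\Delta$. If the kernel need only be stationary and may depend on $\Delta$, the bound $c\sqrt\Delta$ holds for every $n$.*

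*Proof:* See Appendix E.

Zero noise and constant computation times are admissible in [1]. Hence, the order of the delay term in (1) is optimal under the assumptions made there. Combining both theorems settles the two problems.

**Corollary 2.** *Fix $n$ and the constants of Theorem 2. Consider the strategy of Lemma 1 with $\vartheta=0$, $\varepsilon\le\bar\Delta$ and $e(0)=0$. Let $E(\bar\Delta)$ be the supremum of $e(t)$ over all instances with these constants and all times up to which the state is in $\mathbb X$ and the initial guess and predictions are exact. As $\bar\Delta\to0$, $E(\bar\Delta)=\Theta(\bar\Delta^{1/2})$. If only isotropic kernels are admitted, $E(\bar\Delta)=\Theta(r_n(\bar\Delta))$.*

*Proof:* Use Corollary 1 with $\eta=0$, and Theorem 2 with $\Delta\in(\bar\Delta/2,\bar\Delta]$. ∎

**Remark 2.** Theorem 2 concerns bounds valid at all times, as in [1], and makes no claim about $\limsup_{t\to\infty}e(t)$. It does not cover disturbance observers, which infer $f$ from state increments over whole intervals and are not label-driven.

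## V. Randomized Data Collection

The examples above exploit that measurements are taken exactly when computations start. Let $t^{\rm f}_p=p\Delta$ with $\Delta\le1$, and measure instead at a time $s_p$ drawn uniformly from $[t^{\rm f}_p,t^{\rm f}_{p+1})$. The draw is independent of the earlier draws and of the trajectory up to $t^{\rm f}_{p+1}$. The sample is buffered, processed from $t^{\rm f}_{p+1}$ and applied from $t^{\rm f}_{p+2}$. For a feedback-linearized system, this gives

$$\dot{\tilde x}(t)=A\tilde x(t)+f(x(t))-f(x(s_{p-2}))+\delta(t),\qquad t\in[t^{\rm f}_p,t^{\rm f}_{p+1}),\tag{11}$$

where $A$ is Hurwitz, $s_{-2}=s_{-1}=0$, and $\delta$ collects prediction and hold errors.

**Theorem 3.** *Let Assumption 3 and (11) hold, with $\|\delta\|\le\zeta$ and $\|\dot x\|\le F$ almost surely. Then, for all $t\ge0$,*

$$\big(\mathbb E\,e(t)^2\big)^{1/2}\le\|\mathrm e^{At}\|e(0)+C(\zeta+\Delta).$$

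*Proof:* See Appendix F.

For (7) with exact predictions and a transmission at each $t^{\rm f}_p$, we have $A=-I$ and $\zeta\le C\Delta$. The mean-square error is thus of order $\Delta^2$ in all examples of Theorem 2, although the applied information is older than in (6).

## VI. Conclusions

We have determined the worst-case order of the tracking error caused by computational delay in networked GP-based control. The known square-root bound is sharp for general Lipschitz stationary kernels. With isotropy, the exponent rises to $3/4$ in the plane and to one from dimension four, with an unavoidable logarithmic factor in dimension three. Event triggers cannot improve these orders, whereas randomized measurement times give a linear bound.

The constants have not been optimized, so (1) may remain the smaller bound at moderate delays. Explicit constants for trigger design are left for future work.

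## Appendix

The following standard facts are used.

- **(F1)** The RKHS of a continuous stationary kernel with spectral measure $\nu$ consists of the functions $\operatorname{Re}\int\mathrm e^{\mathrm i\omega^Tx}a(\omega)\,d\nu$. The norm is the least possible $\|a\|_{L^2(\nu)}$ and is attained with $a(-\omega)=\overline{a(\omega)}$. Moreover, $\|\varphi+\varphi'\|_{\kappa+\kappa'}^2\le\|\varphi\|_\kappa^2+\|\varphi'\|_{\kappa'}^2$. These follow from Bochner's theorem and [11].
- **(F2)** The function $\Omega_d(\|y\|)$ and each of its partial derivatives are $O((1+\|y\|)^{-(d-1)/2})$ [12, Ch. VIII].
- **(F3)** The RKHS of $\mathrm e^{-\|x-x'\|}$ on $\mathbb R^n$ is the Sobolev space $W^{(n+1)/2,2}$, with an equivalent norm [13, Ch. 10].

### A. Proof of Lemma 1

Since $\|\hat f\|\le\bar f+\eta$, we have $\|\dot x\|\le F$. Let $t'\in(t-\varepsilon,t]$ be the last evaluation time. Then $u(t)$ is within $\vartheta$ of $\pi(t',x(t'),\hat f(t'))$. By (6), $\hat f(t')$ is within $\eta$ of $f(x(s))$ for some $s\ge0$ with $t'-2\bar\Delta\le s\le t'$. The Lipschitz bounds on $\pi$ give the claim. ∎

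### B. Proof of Lemma 2

By scaling, let $\Gamma=L=1$, and write $G=G_d(M)$. Since $\|\dot z-w(0)\|\le1/2$,

$$\|z(t)-z(s)\|\ge|t-s|/2.\tag{12}$$

The spectral measure $\nu$ is rotation invariant, so it is a mixture of uniform measures on spheres, and $\int(1-\Omega_d(r\|\omega\|))\,d\nu\le r$. For $d\ge2$, we have $1-\Omega_d(s)\ge c\min(1,s^2)$. Therefore,

$$\int_{\|\omega\|<1}\|\omega\|^2d\nu\le C,\qquad\nu(\|\omega\|\ge R)\le C/R.\tag{13}$$

Let $J=\lceil\log_2M\rceil$. Using (F1), split $\varphi=\varphi_0+\sum_{j=1}^J\varphi_j+\varphi_\infty$ according to the frequency sets $\{\|\omega\|<1\}$, $S_j=\{2^{j-1}\le\|\omega\|<2^j\}$ and $\{\|\omega\|\ge2^J\}$. The pieces are real, and $\alpha_j=\|a\|_{L^2(S_j,\nu)}$ satisfies $\sum_j\alpha_j^2\le1$.

*Low frequencies.* By (13), $\|\nabla\varphi_0\|\le C$, so $\varphi_0$ contributes at most $CM^{-2}$.

*High frequencies.* For integers $-1\le l<M$, let $\tau_l$ maximize $|\varphi_\infty\circ z|$ on $I_l=[l/M,(l+1)/M]$. By (F2), (12) and (13), the Gram matrix of the high-frequency kernel at the points $z(\tau_l)$ has entries bounded by $CM^{-1}(1+|l-l'|)^{-(d-1)/2}$. Its absolute row sums, and hence its norm, are at most $CG/M$. Thus,

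$$\sum_l|\varphi_\infty(z(\tau_l))|^2\le CG/M.$$

For $t\in I_l$, both $t$ and $t-s$ lie in $I_{l-1}\cup I_l$. So $\varphi_\infty$ contributes at most $CGM^{-2}$.

*Middle frequencies.* For a multi-index $|\beta|\le2$, let $T:L^2(S_j,\nu)\to L^2(-1,2)$ map $a$ to $(\partial^\beta\varphi_j)\circ z$. The integral kernel of $TT^*$ is $\int_{S_j}\omega^{2\beta}\mathrm e^{\mathrm i\omega^T(z(t)-z(s))}d\nu$. By (F2), (12) and (13), it is bounded by $C4^{j|\beta|}2^{-j}(1+2^j|t-s|)^{-(d-1)/2}$. Schur's test gives

$$\|(\partial^\beta\varphi_j)\circ z\|_{L^2(-1,2)}\le C\,2^{j(|\beta|-1)}\sqrt G\,\alpha_j.\tag{14}$$

Summing (14) directly would lose a logarithm, so we show that different scales are almost orthogonal. Let $Y_j=\varphi_j\circ z$ and $P_j=\nabla\varphi_j(z)^Tw$. Let $\chi$ be the piecewise linear function equal to $1$ on $[-1/2,1]$ and to $0$ at $-1$ and $2$. For $i\le j$, integration by parts yields

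$$\int\chi\dot Y_i\dot Y_j=-\int(\chi P_i)'\,Y_j+\int\chi\,\nabla\varphi_i(z)^T(\dot z-w)\,\dot Y_j.$$

Here $\dot P_i=\dot z^T\nabla^2\varphi_i(z)w+\nabla\varphi_i(z)^T\dot w$, so no second derivative of $z$ appears. By (14), the right side has modulus at most $CG(2^{i-j}+\theta)\alpha_i\alpha_j$. Hence, $Y=\sum_{j=1}^JY_j$ satisfies $\int\chi\dot Y^2\le CG(1+\theta J)$. Finally,

$$\max_{0\le s\le1/M}|Y(t)-Y(t-s)|^2\le M^{-1}\int_{t-1/M}^t\dot Y^2,$$

and integration over $t\in[0,1]$ gives at most $CGM^{-2}(1+\theta J)$. ∎

### C. Proof of Theorem 1

Write $r=r_d(H)\ge H$ and define

$$b(t)=\mathrm e^{-\lambda\max(t,0)/2}e(0)+\zeta+r,\qquad K=\max_{[0,T]}\frac eb,\qquad B=(1+K)b,\qquad v=\|\dot x_r\|.$$

The number $K$ is finite, and we must show $K\le C$. Note that $B\ge H$, and that $B(s)\le CB(t)$ for $|s-t|\le3$.

Extend $x_r$ to $t<0$ with constant velocity, extend $\tilde x$ constantly outside $[0,T]$, and set $x=x_r+\tilde x$. Extend $f$ to $\mathbb R^n$ by Assumption 3, and take the maximum in $\operatorname{osc}(t)$ over all of $[t-H,t]$. Assumptions 1 and 2 give $\|\dot{\tilde x}\|\le L_ee+L_h\psi$ on $[0,T]$. Hence, almost everywhere on $\mathbb R$,

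$$\|\dot{\tilde x}\|\le C(B+\operatorname{osc}).\tag{15}$$

*Step 1: pointwise bounds.* The number $Q=\operatorname{ess\,sup}\|\dot x\|/(v+B)$ is finite because $f$ is bounded. Since $v$ is Lipschitz and $B\ge H$, we have $(v+B)(s)\le C(v+B)(t)$ for $|s-t|\le H$. By (5),

$$\operatorname{osc}^2\le CHQ(v+B)\le CQ(v+B)^2.$$

Then (15) gives $Q\le C(1+\sqrt Q)$, so $Q\le C$. Consequently,

$$\operatorname{osc}^2\le CH(v+B),\qquad\|\dot{\tilde x}\|\le C\big(B+\sqrt{Hv}\big).\tag{16}$$

*Step 2: local averages.* We claim that for every $t_0\ge0$ there is $\ell\in[H,1]$ with

$$\frac1\ell\int_{t_0}^{t_0+\ell}\operatorname{osc}^2\le C\big(r^2+HB(t_0)\big).\tag{17}$$

For $d=1$, this follows from (16) and $v\le\bar v$. Let $d\ge2$, $v_0=v(t_0)$ and $B_0=B(t_0)$. Fix $c_1>0$ with $c_1\bar v\le1$ and $8c_1L_r\operatorname{cond}(\Lambda_i)\le1$ for all $i$. Let $C_1$ be a large constant, chosen below.

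If $v_0\le C_1B_0$, then (16) gives (17) with $\ell=H$. Otherwise, set $\ell=c_1v_0$ and $M=\ell/H\le1/H$. For each component $i$, let $\sigma=\|\Lambda_i\dot x_r(t_0)\|$ and

$$z(s)=\frac{\Lambda_ix(t_0+\ell s)}{\ell\sigma},\qquad w(s)=\frac{\Lambda_i\dot x_r(t_0+\ell s)}{\sigma}.$$

Then $\|w(0)\|=1$ and $w$ is $1/8$-Lipschitz. Also, $v(t_0+\ell s)\le2v_0$ for $s\in[-1,2]$, so (16) gives

$$\|\dot z-w\|\le\theta:=C\Big(\frac{B_0}{HM}+\frac1{\sqrt M}\Big).$$

Since $M\ge c_1C_1B_0/H\ge c_1C_1$, a sufficiently large $C_1$ ensures $M\ge2$ and $\theta\le1/4$.

The function $f_i$ extends with the same norm to the RKHS of $k_i(\|\cdot\|)$ on $\mathbb R^d$ [11]. After dilation by $\ell\sigma$, Lemma 2 applies with $L\le C\ell\sigma\le C\ell^2$. Summing over $i$, the left side of (17) is at most

$$CH^2G_d(M)\Big(1+\frac{B_0\log M}{HM}+\frac{\log M}{\sqrt M}\Big)\le C(r^2+HB_0),$$

where we use $G_d(M)\log M\le CM$ for $d\ge2$. This proves (17).

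*Step 3: absorption.* Starting from $0$, partition $[0,\infty)$ into consecutive intervals satisfying (17). Their lengths are at most $1$, and $B(s)\le\mathrm e^{\lambda(t-s)/2}B(t)$ for $s\le t$. Thus,

$$\int_0^t\mathrm e^{-\lambda(t-s)}\operatorname{osc}(s)^2ds\le C\big(r^2+HB(t)\big).$$

Integrating (4) and using Property 1 and $H\le b$, we obtain

$$e(t)^2\le C\big(b(t)^2+HB(t)\big)\le C(1+K)\,b(t)^2.$$

Hence $K^2\le C(1+K)$, and so $K\le C$. ∎

### D. Proof of Lemma 3

The kernel (8) is nonnegative since $|\Omega_n|\le1$. It is Lipschitz because $|\Omega_n'(s)|\le C\min(s,s^{-1/2})$, which bounds $\sum_j|\Omega_n'(2\pi2^jr)|$ uniformly in $r$.

Write $x=(x_1,x_\perp)$, and fix a smooth compactly supported $\chi(x_1)$ equal to $1$ on $[-2,2]$. By the Cauchy–Schwarz inequality in the frequency domain, the norm in (F3) is at most a constant times the geometric mean of the $L^2$ and $W^{n+1,2}$ norms.

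*1) Case $n\ge4$.* Take $\gamma=0$ and $U(x)=\Delta\,\phi(x_\perp/\Delta)$, where $\phi$ is real, smooth and compactly supported with $\phi(0)=1$. For $s\in\{0,n+1\}$, we have $\|\chi f_2\|_{W^{s,2}}\le C\Delta^{(n+1)/2-s}$, so the RKHS norm is at most $C$. The integral in (10) equals $\Delta$.

*2) Construction for $n\in\{2,3\}$.* Let $\rho=R^{2/3}$, $D=\{\xi\in\mathbb R^{n-1}:\|\xi\|\le\rho\}$ and $q(\xi)=R-\sqrt{R^2-\|\xi\|^2}$. On $D$,

$$0\le q\le\|\xi\|^2/R\le\rho,\qquad q=\frac{\|\xi\|^2+q^2}{2R}.\tag{18}$$

With $\gamma$ chosen below, define

$$m(\xi)=\int_0^1\mathrm e^{\mathrm i(\xi_1\gamma(t)-q(\xi)t)}dt,\qquad a=\frac{R^{-n/2}\,\overline m}{\|m\|_{L^2(D)}},\qquad U(x)=\int_Da(\xi)\,\mathrm e^{\mathrm i(\xi^Tx_\perp-q(\xi)x_1)}d\xi.$$

Note that $\rho^{(n+1)/2}R^{-n/2}=R^{(2-n)/6}\le1$. The Cauchy–Schwarz inequality therefore gives $|U|\le C/\rho$ and $\|\nabla U\|\le C$.

Plancherel's theorem in $x_\perp$ gives $\|\chi U\|_{W^{s,2}}\le C\rho^sR^{-n/2}$ for $s\in\{0,n+1\}$. Hence, $\operatorname{Re}(\chi U)$ has norm at most $C$ for the exponential kernel.

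The function $\mathrm e^{\mathrm iRx_1}U$ has the frequencies $(R-q(\xi),\xi)$, which lie on the sphere of radius $R$. There, the spectral measure of the term $\Delta\,\Omega_n(Rr)$ of (8) has density at least $cR^{-n}$ with respect to $d\xi$. By (F1), the squared norm of $\operatorname{Re}(\mathrm e^{\mathrm iRx_1}U)$ for this term is at most $CR^n\|a\|_{L^2(D)}^2=C$. Thus, $f_2$ has norm at most $C$ on $\mathbb X$.

Along the curve in (10), the integral of $U$ equals $R^{-n/2}\|m\|_{L^2(D)}$. The integral of $\mathrm e^{\mathrm iRt}U$ is $O(1/R)$ by integration by parts. It remains to show that $\|m\|_{L^2(D)}\ge cR^{1/4}$ for $n=2$ and $\|m\|_{L^2(D)}\ge c\sqrt{R\log R}$ for $n=3$.

*3) Case $n=2$.* Take $\gamma=0$. For $|\xi|\le\sqrt R$, (18) gives $q\le1$, so $\operatorname{Re}m\ge\cos1$. The claim follows.

*4) Case $n=3$.* This is a quantitative form of the argument in [7], with a lacunary curve as in [8]. Let $\theta=R^{-1/4}$, let $J$ be the largest integer with $4^{-J}\ge\theta$, and set

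$$W(t)=\frac1{17}\sum_{l=1}^J2^{-l}\sin(2\pi4^lt),\qquad\gamma=R^{-1/2}W.$$

Then $|\gamma|,|\dot\gamma|,|\ddot\gamma|\le CR^{-1/2}8^J\le CR^{-1/8}$. Let $\tau=t-s$. Splitting the sum at $2^l=|\tau|^{-1/2}$ gives $|W(t)-W(s)|\le\frac{4\pi+4}{17}|\tau|^{1/2}$. Hence,

$$\beta:=\tfrac12(W(t)-W(s))^2\le|\tau|.$$

Define $m_0$ on $\mathbb R^2$ like $m$, with $q$ replaced by $\|\xi\|^2/(2R)$. By (18), $|m-m_0|\le R^{-1/3}/2$ on $D$, so $\|m-m_0\|_{L^2(D)}\le R^{1/3}$. With $Z=\theta+\mathrm i\tau$, a Gaussian integral gives

$$I:=\int_{\mathbb R^2}|m_0|^2\,\mathrm e^{-\theta\|\xi\|^2/(2R)}d\xi=2\pi R\int_0^1\!\!\int_0^1\operatorname{Re}\frac{\mathrm e^{-\beta/Z}}{Z}\,ds\,dt.$$

Since $|\mathrm e^{-y}-1+y|\le|y|^2/2$ for $\operatorname{Re}y\ge0$,

$$\operatorname{Re}\frac{\mathrm e^{-\beta/Z}}Z\ge\frac\theta{|Z|^2}-\frac{2\beta\theta^2}{|Z|^4}+\frac\beta{|Z|^2}-\frac{\beta^2}{2|Z|^3}\ge\frac\beta{2|Z|^2}.$$

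The last step uses $2\beta\theta\le|Z|^2$ and $\beta\le|Z|$. For $1\le l\le J$ and $\tau\in[4^{-l}/4,4^{-l}/2]$, we have $|Z|^2\le2\cdot16^{-l}$, and orthogonality gives

$$\int_0^{1/2}(W(s+\tau)-W(s))^2ds\ge\frac{4^{-l}\sin^2(\pi4^l\tau)}{17^2}\ge c\,4^{-l}.$$

Each of these $J$ disjoint ranges of $\tau$ contributes at least $cR$ to $I$, so $I\ge cR\log R$. Since $|m_0|\le1$, the part of $I$ outside $D$ is at most $2\pi R^{5/4}\exp(-R^{1/12}/2)$. For large $R$, it follows that $\|m\|_{L^2(D)}\ge c\sqrt{R\log R}-R^{1/3}$, which proves the claim. ∎

### E. Proof of Theorem 2

Let $t'\le t$ denote the last transmission time at or before $t$.

*1) Case $n\ge2$.* With the functions of Lemma 3, take

$$f=f_2\iota_2,\qquad x_r(t)=t\iota_1+\gamma(t)\iota_2,\qquad g(x)=\dot\gamma(x_1)\iota_2.$$

As long as $\hat f=0$, (6) and (7) give $\dot{\tilde x}_i(t)=-\tilde x_i(t')$ for $i\ne2$. These errors stay zero, and $x_1(t)=t$. By (9), the label at $t^{\rm f}_p=p\Delta$ is then zero. Induction on $p$ shows that all labels and predictions on $[0,1]$ vanish.

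Since $x_1(t)=t$, the terms containing $\dot\gamma$ cancel, and

$$\dot{\tilde x}_2(t)=-\tilde x_2(t')+f_2(x(t)).$$

Let $E=\max_{[0,1]}e$. Grönwall's inequality gives $E\le C\Delta^{2/3}$, so the state stays in $\mathbb X$. Integration gives $\int_0^1f_2(x(t))\,dt\le2E$. The points $x(t)$ and $x_r(t)$ have the same first coordinate and $U$ is $C$-Lipschitz, so $|f_2(x(t))-f_2(x_r(t))|\le CE$. Now (10) yields $(2+C)E\ge c\,r_n(\Delta)$.

*2) Case $n=1$.* Here $f$ acts along the direction of motion and shifts the sampled states, so we make it vanish on whole intervals. Let

$$\kappa(x,x')=\Delta\sum_{l\in\mathbb Z}c_l\,\mathrm e^{2\pi\mathrm il(x-x')/\Delta},\qquad c_0=3,\quad c_l=l^{-4}\ \ (l\ne0).$$

This kernel is even, nonnegative and Lipschitz uniformly in $\Delta$. Fix a smooth $1$-periodic $\phi:\mathbb R\to[0,1]$ that vanishes on $[-1/4,1/4]$ and has mean $\bar\phi>0$. Set $a=\sqrt\Delta$ and $f(x)=a\,\phi(x/\Delta)$. By (F1), $\|f\|_\kappa^2\le\sum_l|\hat\phi_l|^2/c_l\le C$.

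By continuity, there is $u_0\in[1-a,1]$ with $\int_0^1(u_0+a\phi)^{-1}=1$. Then

$$1-u_0=a\int_0^1\frac{\phi}{u_0+a\phi}\ge\frac{a\bar\phi}2.$$

Take $x_r(t)=t-(1-u_0)(1-\mathrm e^{-t})$ and let $z(t)=x(t)-t$. As long as $\hat f=0$, the closed loop is

$$\dot x(t)=u_0-z(t')+f(x(t)).$$

Define $\Theta(x)=\int_0^x(u_0+f)^{-1}$. The function $\Theta(x)-x$ is $\Delta$-periodic, vanishes at $0$ and has slope at most $2a$ in modulus. So it is bounded by $2a\Delta$. Moreover,

$$\frac d{dt}\big(\Theta(x(t))-t\big)=-\frac{z(t')}{u_0+f(x(t))}.$$

Hence $|z(t)|\le2a\Delta+2\int_0^t\max_{[0,s]}|z|\,ds$. For $t\le1$ and small $\Delta$, Grönwall's inequality gives $|z(t)|\le15a\Delta\le\Delta/4$. The next sampled state thus lies where $f$ vanishes, and by induction all labels and predictions on $[0,1]$ are zero. Finally,

$$e(1)\ge(1-u_0)(1-\mathrm e^{-1})-15a\Delta\ge c\sqrt\Delta.$$

*3) Stationary kernels.* For any $n$, use the scalar example in the first coordinate and the zero reference in the others. The kernel depends only on $x_1-x_1'$, and the other coordinates remain zero. ∎

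### F. Proof of Theorem 3

Let $N=\lfloor t/\Delta\rfloor$ and $E_p=\mathrm e^{A(t-p\Delta)}$. In the variation-of-constants formula for (11), $\delta$ contributes at most $C\zeta$. In the remaining integral, drop the part over $[N\Delta,t]$, freeze $\mathrm e^{A(t-s)}$ at $E_p$ on the $p$-th interval, and shift the index of the samples by two. Each operation costs $O(\Delta)$, because $f$ is bounded and $s\mapsto\mathrm e^{As}$ has bounded variation on $[0,\infty)$. Thus,

$$\tilde x(t)=\mathrm e^{At}\tilde x(0)+\sum_{p=0}^{N-1}E_p\xi_p+O(\zeta+\Delta),\qquad\xi_p=\int_{p\Delta}^{(p+1)\Delta}f(x(s))\,ds-\Delta f(x(s_p)).$$

Given the earlier draws and the trajectory up to $(p+1)\Delta$, the variable $\xi_p$ has mean zero. The summands are therefore orthogonal in mean square. By (5), $\|\xi_p\|^2\le L_f^2F\Delta^3$, and $\sum_p\|E_p\|^2\le C/\Delta$. The sum has mean square at most $C\Delta^2$, which proves the claim. ∎
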